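# The Price of Accuracy in Spectrum Estimation from a Few Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

When a low-rank matrix is seen only through a random sample of its entries, any estimate that is accurate in spectral norm also yields its singular values. We ask whether the singular values can be obtained more cheaply. We consider $d\times d$ matrices of rank $r$ with entries in $[-1,1]$, with no assumption on the singular vectors or the condition number. For $\log(1/\epsilon)\le r\le\epsilon^{-2}$ and large $d$, we show that $\Theta(d\,r^{1/3}\epsilon^{-4/3})$ random entries are necessary and sufficient to estimate every singular value to within $\epsilon d$. Estimating the matrix to the same accuracy takes $\Theta(d\,\epsilon^{-2})$ entries, even at rank one. Our estimator de-biases a partial completion in two independent ways and counts the eigenvalues of the resulting non-symmetric matrix. A polynomial-time version loses only a logarithmic factor. For positive semidefinite matrices the answer is different: the sample complexity is $d/\epsilon$, up to a factor of $\log^2 d$.

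## 1 Introduction

The singular values of a data matrix tell us how many latent factors it has and how strong each one is. They are often needed before a model is fitted, when only a small fraction of the entries has been collected. The weak factors are usually the ones in doubt.

Khetan and Oh (2019) showed that some spectral information is cheaper than the matrix itself. For an incoherent, well-conditioned matrix of small rank $r$, they estimate the Schatten $k$-norm from $O(dr^{1-2/k})$ entries, fewer than the number of degrees of freedom. They then recover the spectrum by matching $k$ moments, with an average error of order $1/k$. This saving is in the rank and at fixed accuracy. It fades as the accuracy improves, and the constants grow with $k$ and with the condition number.

To resolve a weak factor, one needs a guarantee on each singular value, at an accuracy far below the largest one. This leads to the question we study: *as the required accuracy increases, does the whole spectrum remain cheaper than the matrix, and by how much?* We show that it is cheaper by a polynomial factor, and we determine that factor.

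### 1.1 Setup

Let $\mathcal M_r$ be the set of real $d\times d$ matrices of rank at most $r$ with entries in $[-1,1]$. The incoherence conditions of Khetan and Oh, stated for positive semidefinite matrices, are bounds on the entries. We keep such a bound and drop the condition number.

We use Erdős–Rényi sampling. Each of the $d^2$ positions belongs to $\Omega$ independently with probability $p$. We observe $\Omega$ and the matrix $\mathcal P_\Omega(M)$, which equals $M$ on $\Omega$ and zero elsewhere. The expected number of samples per row is
$$\Delta=dp .$$
A possibly randomized estimator has *accuracy $\epsilon$* on a class $\mathcal M$ if
$$\mathbb P\Big(\max_a|\widehat\sigma_a-\sigma_a(M)|\le\epsilon d\Big)\ge \frac34\qquad\text{for every }M\in\mathcal M,$$
where $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values. Let $\epsilon^*(\mathcal M)$ be the infimum of the achievable accuracies.

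We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants.

### 1.2 Summary of the approach and preview of results

Part of the sample suffices to build a pilot estimate $B$ that is wrong on only $O(rd/p)$ entries. A fresh sample $\Omega'$ of rate $q\asymp p$ then gives the unbiased estimate $B+q^{-1}\mathcal P_{\Omega'}(M-B)$. This need not help in spectral norm. The errors of $B$ may fill entire columns, and the noise then still has norm about $\sqrt{d/p}$.

The *eigenvalues* of a matrix with independent noise entries behave differently. If $V$ is the matrix of noise variances, the relevant scale is $\|V\|_F^{1/2}$. This depends on how many entries of $B$ are wrong, but not on where they lie. With $rd/p$ variances of order $1/p$, it equals
$$(rd/p^3)^{1/4}=d\,r^{1/4}\Delta^{-3/4}.$$
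We prove that this is the minimax error. Our results are as follows.

- We achieve accuracy $O(r^{1/4}\Delta^{-3/4})$ on $\mathcal M_r$ whenever $r\le\Delta$ and $p\le1/\log 2r$ (Theorem 1). To our knowledge, the best earlier guarantee for this class was $O(\Delta^{-1/2})$.
- We prove a matching lower bound for $r\gtrsim\log\Delta$. For fixed rank, it shows that the exponent $3/4$ can be improved by at most $O(1/r)$ (Theorem 2). Since the observations are exact, the randomness that hides a singular value must itself be a bounded low-rank matrix. Constructing it is the main difficulty.
- Finding the rank exactly, when all nonzero singular values are at least $\epsilon d$, has the same sample complexity (Corollary 2).
- For positive semidefinite matrices of any rank, the minimax accuracy is $\Delta^{-1}$ up to a factor of $\log^2 d$ (Theorem 3).

In terms of sample size, in the range of Corollary 1:

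| Class | All singular values to $\pm\epsilon d$ | The matrix to $\epsilon d$ in spectral norm |
|---|---|---|
| Rank $r$ | $\Theta(d\,r^{1/3}\epsilon^{-4/3})$ | $\Theta(d\,\epsilon^{-2})$ |
| Positive semidefinite | $\widetilde\Theta(d\,\epsilon^{-1})$ | $\widetilde\Theta(d\,\epsilon^{-1})$ |

Section 2 describes the estimator, Sections 3 and 4 state the guarantees, and Section 5 lists open questions. The proofs are in the Appendix.

### 1.3 Related work

**Spectra from sampled entries.** After trimming and rescaling, $\mathcal P_\Omega(M)$ is within $Cd\Delta^{-1/2}$ of $M$ in spectral norm (Keshavan et al., 2010). Weyl's inequality then gives accuracy $O(\Delta^{-1/2})$. The moment approach of Khetan and Oh builds on Kong and Valiant (2017). Saade et al. (2015) estimate the rank in a model with random factors.

The closest work is that of Bordenave, Coste and Nadakuditi (2023). They split the sample in two and use a non-symmetric matrix to estimate the singular values of an incoherent matrix above a detection threshold. The threshold is set by the variance profile, and is of order $d\Delta^{-1/2}$ for a sign matrix. We borrow their splitting, but apply it to the residual of a completion. Chen et al. (2021) and Bao et al. (2025) also exploit asymmetry.

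**Chosen entries.** If the algorithm may choose a submatrix, then $\mathrm{poly}(1/\epsilon)$ entries give the same guarantee on the eigenvalues (Bhattacharjee et al., 2024; Swartworth and Woodruff, 2025). A sparse Erdős–Rényi sample contains no such submatrix.

**Tools.** Controlling eigenvalues through the second moment of the characteristic polynomial is the method of Bordenave, Chafaï and García-Zelada (2022). Hachem and Louvaris (2025) extend it to variance profiles, and Han (2024) treats finite-rank perturbations. We prove the finite-sample version that we need.

The pilot estimates come from Aden-Ali et al. (2024) and Foygel and Srebro (2011). De-biasing a completion is standard; see, for example, Chen et al. (2019). Our lower bound uses the comparison with erasure channels of Polyanskiy and Wu (2020), in a Hellinger form (see Makur and Polyanskiy, 2018).

## 2 Algorithm

We first split the data. Since $1-e^{-p}\le p$, we can attach to each position an independent Poisson$(p)$ count that vanishes outside $\Omega$. Distributing each count uniformly among five labels gives five independent samples. Listed in random order, each consists of a Poisson$(d^2p/5)$ number of independent uniform draws.

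We keep the first $\lfloor d^2p/10\rfloor$ draws of three of the samples and build a pilot $B$ in one of two ways. If a sample is too short, we set $B=0$.

- *Median pilot.* Fix a rule that maps a sample to a matrix in $\mathcal M_r$ agreeing with it. Apply the rule to the three samples and take the entrywise median.
- *Convex pilot.* Find a matrix that agrees with the first sample, has entries in $[-1,1]$, and has max-norm at most $\sqrt r$. The max-norm of $B$ is the minimum, over factorizations $B=XY^\top$, of the product of the largest row norms of $X$ and $Y$. This is a semidefinite program, and $M$ is feasible (Foygel and Srebro, 2011, Lemma 1).

**Lemma 1.** *Let $M\in\mathcal M_r$ and $1\le r\le\Delta$. With probability at least $9/10$,*
$$\|M-B\|_F^2\le L\,rd/p, \tag{1}$$
*where $L=C$ for the median pilot and $L=C\log^3(e\Delta/r)$ for the convex pilot.*

Let $\Omega_1,\Omega_2$ be the sets of positions hit by the other two samples. Each contains every position independently with probability $q=1-e^{-p/5}\ge p/6$. Let $\Phi$ be the standard normal distribution function, extended to an entire function, and let $K$ be a large absolute constant.

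> **Algorithm 1: Spectrum estimator**
>
> 1. Compute the pilot $B$.
> 2. Set $A_\ell=B+q^{-1}\mathcal P_{\Omega_\ell}(M-B)$ for $\ell=1,2$, and $A=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix}$.
> 3. Set $\tau=K(Lrd/p^3)^{1/4}$, $\ \eta=\sqrt p\,\tau$, and $h=\max\{6\tau,\ 2\eta\sqrt{2\log 8r}\}$.
> 4. Let $g_x(z)=\Phi\big(\frac{z-x}{2\eta}\big)-\Phi\big(\frac{-x}{2\eta}\big)$, and let $\widehat r(x)$ be the integer nearest to $\operatorname{tr}g_x(A)$.
> 5. Let $\widehat\sigma_a$ be the largest $x\in\{h,2h,\dots\}\cap[0,d]$ with $\widehat r(x)\ge a$, or $0$ if there is none.

Step 4 needs only the eigenvalues of $A$. The integer $\widehat r(x)$ estimates the generalized rank, that is, the number of singular values above $x$.

**Lemma 2.** *Let $M\in\mathcal M_r$ and $1\le r\le\Delta$. Fix a matrix $B$ with entries in $[-1,1]$ that satisfies (1) with $L\ge1$. With probability at least $9/10$, simultaneously for all $x\ge h$,*
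$$\#\{a:\sigma_a(M)\ge x+h\}\ \le\ \widehat r(x)\ \le\ \#\{a:\sigma_a(M)>x-h\}. \tag{2}$$

## 3 Low-rank matrices

### 3.1 Performance guarantees

**Theorem 1 (Upper bound).** *For $1\le r\le\Delta$, Algorithm 1 with the median pilot has accuracy*
$$C\big(1+\sqrt{p\log 2r}\big)\,r^{1/4}\Delta^{-3/4}$$
*on $\mathcal M_r$. With the convex pilot, it runs in polynomial time and the bound is multiplied by $\log^{3/4}(e\Delta/r)$.*

**Remark.** No estimate $\widehat M$ achieves this rate in spectral norm. Let $1/d\le p\le1/2$ and $n=\lfloor1/p\rfloor$. Take $M=\xi\mathbf 1_{[n]}^\top$, where $\xi$ is a uniform sign vector. Each row has no sample in the first $n$ columns with probability at least $1/4$, and the signs of these rows are independent of the data. In each such row, $(\widehat M-M)\mathbf 1_{[n]}$ has magnitude at least $n$ with conditional probability at least $1/2$, independently. Hence $\|\widehat M-M\|\ge\sqrt{nd}/4\ge cd\Delta^{-1/2}$ with probability at least $1-e^{-cd}$.

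The next theorem shows that the gain in Theorem 1 is the largest possible.

**Theorem 2 (Lower bound).** *There are absolute constants $b,c,r_0>0$ with the following property. Suppose that $r_0\le r\le\Delta$ and $p\le c\,\Delta^{-b/r}/\log r$, and set*
$$\epsilon=c\,r^{1/4}\Delta^{-3/4-b/(4r)}.$$
*There are random matrices $M^{(1)}\in\mathcal M_{r-1}$ and $M^{(2)}\in\mathcal M_r$ such that*

1. *each of $\sigma_{r-1}(M^{(1)})$ and $\sigma_r(M^{(2)})$ exceeds $2\epsilon d$ with probability at least $0.99$;*
2. *the two laws of the observations are within total variation distance $1/4$.*

*In particular, $\epsilon^*(\mathcal M_r)\ge\epsilon$.*

When $r\gtrsim\log\Delta$, the factor $\Delta^{-b/r}$ is bounded below, and the two theorems agree up to constants.

**Corollary 1.** *Let $\epsilon$ be smaller than an absolute constant, let $\log(1/\epsilon)\le r\le\epsilon^{-2}$, and let $d\ge Cr^{1/3}\epsilon^{-4/3}\log r$. The expected number of entries that is necessary and sufficient for accuracy $\epsilon$ on $\mathcal M_r$ is*
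$$d^2p=\Theta\big(d\,r^{1/3}\epsilon^{-4/3}\big).$$

The spectrum is therefore cheaper than the matrix by a factor of $(r\epsilon^2)^{-1/3}$. This factor reaches one at $r=\epsilon^{-2}$, the largest number of singular values of size $\epsilon d$ that a matrix with entries in $[-1,1]$ can have.

### 3.2 From the spectrum to the rank

Khetan and Oh mention rank estimation as a further use of spectral estimates. In our setting its cost can be determined.

**Corollary 2.** *In the range of Corollary 1, suppose that $M\in\mathcal M_r$ has no singular value in $(0,\epsilon d)$. Then $\Theta(d\,r^{1/3}\epsilon^{-4/3})$ entries are necessary and sufficient to find the rank of $M$ exactly with probability $3/4$.*

## 4 Positive semidefinite matrices

Our hard instances place a weak factor on a small set of columns that most rows rarely sample. In a positive semidefinite matrix $M$ with bounded diagonal, every column $m$ satisfies $mm^\top\preceq M$. A spectral-norm estimate of $M$ therefore constrains all the columns, and this changes the exponent.

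Let $\mathcal M_+$ be the set of positive semidefinite $d\times d$ matrices, of any rank, with entries in $[-1,1]$.

**Theorem 3 (Positive semidefinite matrices).** *For $1/d\le p\le1/30$,*
$$\frac c\Delta\ \le\ \epsilon^*(\mathcal M_+)\ \le\ \frac{C\log^2d}{\Delta}.$$
*The lower bound holds already at rank three. The upper bound is attained in polynomial time, by an estimate that satisfies $\|\widehat M-M\|\le Cd\log^2d/\Delta$ with probability at least $3/4$.*

For this class, the spectrum and the matrix have the same cost up to logarithms.

## 5 Discussion

**Small rank.** For fixed $r\ge r_0$ and large $d$, the number of samples needed per row lies between $\epsilon^{-4/3+O(1/r)}$ and $O(\epsilon^{-4/3})$ as $\epsilon\to0$. We do not determine the exponent for each individual $r$. The constants $b$ and $r_0$ in our proof are large.

**Dense sampling.** Our bounds match when $p\le c/\log r$. Some such restriction is needed, since the error vanishes at $p=1$.

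**Computation.** We do not know how to compute the median pilot efficiently. Any efficient pilot with bounded entries that satisfies (1) with constant $L$ would remove the logarithm from the polynomial-time bound.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Since $\|M-B\|_F^2\le4d^2$, the claim is trivial when $\Delta/r$ is bounded by a constant. Otherwise, by Chebyshev's inequality, all three samples have at least $n=\lfloor d^2p/10\rfloor$ draws with probability at least $0.99$.

Consider the class of functions $(i,j)\mapsto\mathbb I(N_{ij}\ne M_{ij})$ with $N\in\mathcal M_r$. Writing $N=XY^\top$ makes each $N_{ij}-M_{ij}$ a quadratic polynomial in $D=2rd$ variables. Any $k$ such polynomials have at most $\binom{2k+D}{D}$ zero patterns (Rónyai et al., 2001). For $k=6D$ this is at most $(13e)^D<2^k$, so the class has VC dimension less than $12rd$.

Our interpolation rule is an empirical risk minimizer for this class, with the zero function as target. Aden-Ali et al. (2024) show that, in VC dimension $v$, the majority vote of any such rule on three independent samples of size $n$ has expected error $O(v/n)$. The median is wrong only where at least two of the three matrices are wrong. So $B$ has $O(d^2\cdot rd/n)=O(rd/p)$ wrong entries in expectation, and Markov's inequality gives (1).

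For the convex pilot, we use the noiseless case of Foygel and Srebro (2011, Theorem 2). It gives $\|M-B\|_F^2\le\delta d^2$ with probability $1-d^{-\beta}$ once $n\ge C(rd/\delta)(\log^3(1/\delta)+\beta)$. Take $\beta=5$ and $\delta=C'(r/\Delta)\log^3(e\Delta/r)$. ∎

### A.2 Proof of Lemma 2

Write $A=\bar M+W$, where $\bar M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. The eigenvalues of $\bar M$ are $\pm\sigma_1,\dots,\pm\sigma_r$ and zeros. The entries of $W$ are independent and centered, and its diagonal vanishes.

Let $V_{ij}=\mathbb EW_{ij}^2$. Then $v:=\max V_{ij}\le24/p$ and $\|V\|_F^2\le8q^{-2}\|M-B\|_F^2$. Put $\nu=2v+16dv^2/\tau^2$. Using (1) and $r\le dp$,
$$\frac{\|V\|_F^2}{\tau^4}\le\frac C{K^4},\qquad \frac{r\nu}{\eta^2}\le C\Big(\frac r{p^2\tau^2}+\frac{rd}{p^3\tau^4}\Big)\le\frac C{K^2}. \tag{3}$$
In particular, $\|V\|_F\le\tau^2/4$ when $K$ is large.

**Lemma 3.** *Let $|z|\ge\tau$, and let $H$ be a fixed complex matrix with $\nu\|H\|_F^2\le1/2$. Then*
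$$\mathbb E\,|\det(I-W/z)-1|^2\le2\|V\|_F^2/|z|^4, \tag{4}$$
$$\mathbb E\,|\det(I-W/z-HW)-\det(I-W/z)|^2\le4\nu\|H\|_F^2. \tag{5}$$

*Proof.* For any matrix $G$, the Cauchy–Binet formula gives
$$\det(I-GW)=\sum_{\pi:T\to U}\pm\det(G_{U,T})\prod_{i\in T}W_{i\pi(i)},$$
where the sum is over bijections between subsets of $[2d]$. The products are orthogonal in $L^2$, with squared norms $V_\pi=\prod_{i\in T}V_{i\pi(i)}$.

For $G=I/z$, only $T=U$ contributes, so $\pi$ is a union of disjoint cycles. We have $\operatorname{tr}V=0$ and $\operatorname{tr}V^\ell\le\|V\|_F^\ell$ for $\ell\ge2$. The left side of (4) is therefore at most
$$\exp\Big(\sum_{\ell\ge2}\frac{\operatorname{tr}V^\ell}{\ell\,|z|^{2\ell}}\Big)-1\le\frac{2\|V\|_F^2}{|z|^4}.$$

For $G=I/z+H$, expand
$$\det G_{U,T}=\sum_{J\subseteq T\cap U}\pm z^{-|J|}\det H_{U\setminus J,\,T\setminus J}.$$
The terms with $J=T=U$ make up $\det(I-W/z)$. By Cauchy–Schwarz, the left side of (5) is at most
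$$\sum_\pi\ \sum_{J\subseteq T\cap U,\ J\ne T}2^{|T|}\,V_\pi\,|z|^{-2|J|}\,|\det H_{U\setminus J,\,T\setminus J}|^2 .$$

Fix $T'=T\setminus J$ and $U'=U\setminus J$, of common size $k\ge1$. From each point of $T'$, follow $\pi$ until it first lands outside $J$. This splits the arcs $i\to\pi(i)$ into $k$ walks and a set of cycles. The walks match $T'$ to $U'$ and have their interior vertices in $J$, and the cycles cover the rest of $J$. Together they determine $(\pi,J)$.

The total weight of all sets of cycles is at most $\exp\big(\sum_{\ell\ge2}(2\|V\|_F/\tau^2)^\ell/\ell\big)\le2$. For $\ell\ge2$ we have $(V^\ell)_{ij}\le2dv^2\|V\|_F^{\ell-2}$. So the total weight of all walks from $i$ to $j$ is at most
$$\sum_{\ell\ge1}2^\ell(V^\ell)_{ij}\,\tau^{-2(\ell-1)}\le\nu .$$
There are $k!$ matchings of $T'$ to $U'$. Finally, $\sum_{T',U'}|\det H_{U',T'}|^2$ is the $k$-th elementary symmetric function of the eigenvalues of $H^*H$, and so is at most $\|H\|_F^{2k}/k!$. The whole sum is at most $2\sum_{k\ge1}(\nu\|H\|_F^2)^k$, which proves (5). ∎

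**Uniform control of the characteristic polynomial.** Let
$$R(z)=\frac{\det(z-A)}{\det(z-\bar M)},\qquad R_0(z)=\det(I-W/z),\qquad \mathcal D=\{|z|\ge2\tau,\ \operatorname{Im}z\ge2\eta\}.$$
Write $R_0-1=\sum_{k\ge1}c_kz^{-k}$. Averaging (4) over $|z|=\tau$ gives $\mathbb E\sum_k|c_k|^2\tau^{-2k}\le C/K^4$. By Cauchy–Schwarz, $\mathbb E\sup_{\mathcal D}|R_0-1|^2\le C/K^4$.

Next, $R(z)=\det(I-W/z-H(z)W)$ with $H(z)=(z-\bar M)^{-1}-I/z$, and
$$\|H(z)\|_F^2\le2\sum_{a=1}^r\big(|z-\sigma_a|^{-2}+|z+\sigma_a|^{-2}+2|z|^{-2}\big).$$
Let $\mathcal N$ be the $\eta$-neighborhood of $\partial\mathcal D$. On $\mathcal N$ we have $|z|\ge\tau$ and $\operatorname{Im}z\ge\eta$. Hence $\|H(z)\|_F^2\le8r/\eta^2$ there, and (5) applies by (3).

The boundary $\partial\mathcal D$ lies in the union of a line and a circle. So $\mathcal N$ meets any disc of radius $\rho\ge\eta$ in area at most $C\eta\rho$. Summing over dyadic annuli gives $\int_{\mathcal N}|z-x|^{-2}\le C$ for every real $x$.

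The function $R-R_0$ is holomorphic in the upper half-plane and vanishes at infinity. The maximum principle and the mean value inequality on discs of radius $\eta$ give
$$\mathbb E\sup_{\mathcal D}|R-R_0|^2\le\frac1{\pi\eta^2}\int_{\mathcal N}\mathbb E|R-R_0|^2\le\frac{Cr\nu}{\eta^2}\le\frac C{K^2}.$$
Thus, for large $K$, with probability at least $9/10$ we have $|R-1|\le1/5$ on $\mathcal D$. Since the matrices are real, the same then holds on the complex conjugate of $\mathcal D$. We work on this event.

**Counting eigenvalues.** Let $\Gamma$ be the boundary of
$$\{|z|\le2\tau\}\ \cup\ \{|\operatorname{Im}z|\le2\eta,\ |\operatorname{Re}z|\le X\}.$$
For large $X$, it encloses all eigenvalues of $A$ and $\bar M$, and $|R-1|\le1/5$ on it. The argument principle and integration by parts give
$$\operatorname{tr}g_x(A)-\operatorname{tr}g_x(\bar M)=-\frac1{2\pi i}\oint_\Gamma g_x'(z)\log R(z)\,dz,$$
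where
$$|g_x'(u+iy)|=\frac1{2\eta\sqrt{2\pi}}\exp\frac{y^2-(u-x)^2}{8\eta^2}.$$
The horizontal parts contribute at most $2\sqrt e$ to $\oint|g_x'|$. For $x\ge6\tau$, the circular parts contribute at most $\sqrt{2\pi}\,(\tau/\eta)e^{-3\tau^2/(2\eta^2)}<1$. The contribution of the vertical parts vanishes as $X\to\infty$. Therefore, for all $x\ge h$,
$$|\operatorname{tr}g_x(A)-\operatorname{tr}g_x(\bar M)|\le\log(5/4)<1/4.$$

By the choice of $h$, we have $\Phi(-h/(2\eta))\le1/(16r)$. So for $x\ge h$ and $\sigma\ge0$,
$$\mathbb I(\sigma\ge x+h)-\frac1{4r}\ \le\ g_x(\sigma)+g_x(-\sigma)\ \le\ \mathbb I(\sigma>x-h)+\frac1{4r}.$$
Sum over $\sigma_1,\dots,\sigma_r$, use $g_x(0)=0$, and round. This gives (2). ∎

### A.3 Proof of Theorem 1

By Lemmas 1 and 2, (2) holds with probability at least $4/5$. Its upper bound gives $\widehat\sigma_a\le\sigma_a+h$. If $\sigma_a\ge2h$, apply its lower bound at the largest grid point $x\le\sigma_a-h$ to get $\widehat\sigma_a\ge\sigma_a-2h$. This inequality is trivial if $\sigma_a<2h$. The error is therefore at most
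$$2h\le C\big(1+\sqrt{p\log2r}\big)L^{1/4}\,d\,r^{1/4}\Delta^{-3/4}.\qquad∎$$

### A.4 Proof of Theorem 2

We hide a weak signal of rank one or two under a random matrix of rank $r-2$, which we call the mask. We then show that the data are no more informative than a sparse random subset of the signal's entries. With high probability this subset is a forest, and the two signals have the same law on forests.

**Parameters.** Set $w=50$. We choose, in this order, a small constant $\lambda$, then $b=2/\lambda$, a small $\kappa\le(\lambda/4)^{1/4}$, a large $r_0$, and a small $c$. Let
$$n=\big\lfloor\lambda r\Delta^{-b/r}/p\big\rfloor,\qquad t=np,\qquad\theta=\kappa(\Delta t)^{-1/4}.$$
The hypotheses give
$$d\ge n\ge\frac{\lambda}{2c}\,r\log r,\qquad\frac\lambda2\,r\Delta^{-b/r}\le t\le\lambda r\Delta^{-b/r}. \tag{6}$$
We split $r-2=r_1+r_2$ as follows.

- If $\Delta<r^8$, let $r_2=0$. Here $\Delta^{-b/r}\ge1/2$, so $\Delta t\ge\lambda r^2/4$ and $\theta\le r^{-1/2}$.
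- If $\Delta\ge r^8$, let $r_2=\lfloor r/2\rfloor$. Here $\Delta t\ge\lambda\Delta^{1/2}/2$, so $\theta\le1/r$.

In both cases $r_1\ge r/3$.

**The two distributions.** All the random choices below are independent.

For $j\in[n]$, let $y_j=(y_j',y_j'')\in\mathbb R^{r_1}\times\mathbb R^{r_2}$. To form $y_j'$, draw $w$ coordinates uniformly with replacement, and average the corresponding basis vectors with random signs. If $r_2>0$, let $y_j''$ be uniform on the sphere of radius $r_2^{-1/2}$. Then $\|y_j\|_1\le2$.

For $i\in[d]$, let $x_i\in[-1,1]^{r-2}$ have coordinates
$$x_i(l)=\sum_{m\ge1}\frac{z_{ilm}}{2m^2},$$
where each $z_{ilm}$ has density $\cos^2(\pi z/2)$ on $[-1,1]$.

For $k\in\{1,2\}$, let $\alpha_i$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$, let $\xi_j$ be uniform on $\{\pm1\}^k$, and put $s_{ij}=\langle\alpha_i,\xi_j\rangle\in\{\pm1\}$. Define
$$M^{(k)}_{ij}=\tfrac13\big(\langle x_i,y_j\rangle+\theta s_{ij}\big)\quad\text{for }j\le n,$$
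and let the other columns be zero. Then $M^{(k)}\in\mathcal M_{r-2+k}$.

View the positions as edges of a bipartite graph on rows and columns. The law of $(s_{ij})$ is invariant under a change of sign of any row or column. These changes act transitively on the sign patterns of a forest. So **on any forest, the $s_{ij}$ are independent uniform signs for both values of $k$.**

**Step 1: the singular values.** The nonzero block of $M^{(k)}$ is $\frac13XY^\top$, where $X$ has rows $(x_i,\alpha_i)$ and $Y$ has rows $(y_j,\theta\xi_j)$.

The second-moment matrix of a row of $X$ is diagonal, with entries bounded below by an absolute constant. That of a row of $Y$ is diagonal, with entries $1/(wr_1)$, $r_2^{-2}$ and $\theta^2$ on the respective blocks. Each of these is at least $\theta^2/w$. After whitening, all rows of $X$ and $Y$ have squared norm at most $Cr$.

For $N$ independent isotropic vectors in dimension at most $r$, with squared norms at most $Cr$, the sum of their outer products dominates $(N/2)I$ except with probability $re^{-N/(8Cr)}$. This is the matrix Chernoff bound (Tropp, 2012). By (6), if $c$ is small, then with probability at least $0.99$,
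$$\sigma_{r-2+k}(M^{(k)})\ge c_1\theta\sqrt{dn}=c_1\kappa\,d\,t^{1/4}\Delta^{-3/4},$$
where $c_1$ is absolute. Together with (6), this proves the first claim.

**Step 2: independent channels.** Fix the $y_j$ and a row $i$. Let $S\subseteq[n]$ be the set of its observed columns among the first $n$. We either declare $j\in S$ *exposed*, or assign to it an integer $m_j$ and a vector $u_j$ with
$$\langle u_j,y_{j'}\rangle=\mathbb I(j=j')\qquad\text{for all }j'\in S. \tag{7}$$

If $|S|>4\lambda r$, expose every $j\in S$. Otherwise, join two elements of $S$ when their vectors $y'$ drew a common coordinate. Let $N$ be the size of the component of $j$. There are three cases, and we resolve all choices by a fixed rule.

(a) *The vectors $y'$ in the component are linearly independent.* The integer matrix with rows $wy'$ has a nonsingular $N\times N$ submatrix, whose cofactors are at most $w^{N-1}$ in magnitude. Cramer's rule gives a solution $u_j$ of (7), supported on coordinates drawn by the component, with $|u_j|^2\le Nw^{2N}$. Let $m_j\le N$ be the position of $j$ within its component. Then $m_j^4|u_j|^2\le(32w^2)^N$.

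(b) *They are dependent and $r_2>0$.* Let $u_j$ be the shortest solution of (7) supported on the last $r_2$ coordinates. It exists almost surely, because $|S|\le r_2-8$. Let $m_j\le r$ be the position of $j$ within $S$.

(c) *They are dependent and $r_2=0$.* Expose $j$.

An unexposed $j$ *owns* the variables $z_{ilm_j}$ with $u_j(l)\ne0$. By construction, no variable has two owners. Replace each variable owned by $j$ with
$$z_{ilm_j}+2m_j^2\,\theta s_{ij}\,u_j(l).$$
Now give the statistician $\Omega$, all the $y_j$, the modified array $z$, and the signs $s_{ij}$ at exposed positions. These determine $x_i+\theta\sum_js_{ij}u_j$, where the sum is over unexposed $j$. By (7), they determine every observed entry. It therefore suffices to bound the distance between the two laws of this larger observation.

Given $\Omega$ and the $y_j$, the unowned variables are independent of everything else. Each observed sign $s_{ij}$ passes through its own independent channel, and the channels do not depend on $k$.

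Write $\mathrm H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance. The square root of the density of $z_{ilm}$ has a derivative of squared $L^2$ norm $\pi^2/4$. Its shifts by $\pm\delta$ are thus at squared distance at most $\pi^2\delta^2$. Since $\mathrm H^2$ is subadditive over products, the two output laws at an unexposed position satisfy $\mathrm H^2\le4\pi^2\theta^2m_j^4|u_j|^2$. Set
$$\gamma_{ij}=\min\{1,\ 80\,\theta^2m_j^4|u_j|^2\},$$
and set $\gamma_{ij}=1$ at exposed positions.

**Step 3: comparison with erasures.**

**Lemma 4.** *Let $P,Q$ be laws on $\{\pm1\}^E$, with $E$ finite. Pass the coordinates through independent channels with output densities $f_e^\pm$, and suppose that $\min\{1,2\mathrm H^2(f_e^+,f_e^-)\}\le\gamma_e\le1$. Let $F$ contain each $e$ independently with probability $\gamma_e$. Then the two output laws satisfy $\mathrm H^2\le\mathbb E\,\mathrm H^2(P_F,Q_F)$, where $P_F,Q_F$ are the marginals on $F$.*

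*Proof.* Consider one channel with input law $(\cos^2\phi,\sin^2\phi)$, where $0\le\phi\le\pi/2$. Put $g_\phi=(f^+\cos^2\phi+f^-\sin^2\phi)^{1/2}$. Cauchy–Schwarz gives $\sin\phi\cos\phi\,(\sqrt{f^+}+\sqrt{f^-})\le g_\phi$, and hence $|\partial_\phi g_\phi|\le|\sqrt{f^+}-\sqrt{f^-}|$.

The outputs for $\phi$ and $\phi'$ are therefore at squared distance at most $(\phi-\phi')^2\,\mathrm H^2(f^+,f^-)$. The inputs are at squared distance $4\sin^2((\phi-\phi')/2)\ge(\phi-\phi')^2/2$. Together with data processing, this shows that the channel multiplies $\mathrm H^2$ by at most $\gamma_e$.

The erasure channel that transmits with probability $\gamma_e$ multiplies $\mathrm H^2$ by exactly $\gamma_e$. So replacing our channel by it can only decrease the affinity $\int\sqrt{fg}$ of the two outputs. By homogeneity, this also holds for unnormalized inputs. We may thus fix the outputs of all other channels, make the replacement, and integrate. Doing this for each coordinate in turn proves the lemma. ∎

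Apply the lemma conditionally on $\Omega$ and the $y_j$, with $F$ retaining each observed position of $[d]\times[n]$ with probability $\gamma_{ij}$. Since the two signals agree in law on forests,
$$\mathrm{TV}^2\le\mathrm H^2\le2\,\mathbb P(F\text{ contains a cycle}). \tag{8}$$

**Step 4: a moment bound.** We claim that for $j\ne j'$,
$$\mathbb E\big[\gamma_{ij}^4\mid j,j'\in S\big]\le C(\kappa^8+r^{-2})(\Delta t)^{-2}, \tag{9}$$
where $C$ does not depend on $\kappa$ or $r_0$.

Under this conditioning, $|S|-2$ is binomial with mean at most $t$. With $\ell=\lceil3\lambda r\rceil$, (6) gives $\mathbb P(|S|>4\lambda r)\le(et/\ell)^\ell\le\Delta^{-6}$. Now fix $S$ with $|S|\le4\lambda r\le12\lambda r_1$. Recall that $S$ is independent of the $y_j$.

*Case (a).* A given tree on $N$ elements of $S$ is present with probability at most $(w^2/r_1)^{N-1}$. So the component of $j$ has size at least $N$ with probability at most
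$$\binom{|S|}{N-1}N^{N-2}\Big(\frac{w^2}{r_1}\Big)^{N-1}\le(12e\lambda w^2)^{N-1}.$$
For small $\lambda$, this is summable against $(32w^2)^{4N}$. Case (a) therefore contributes at most $C\theta^8$.

*The probability of cases (b) and (c).* In a minimal dependent set of $N$ vectors $y'$, every drawn coordinate is drawn at least twice. At least half of the $wN$ draws then repeat an earlier one. For a given set, this has probability at most $2^{wN}(wN/r_1)^{wN/2}$, and there are at most $(r_1/N)^N$ sets. Put $\beta_N=4w(4wN/r_1)^{24}$, which is at most $1/2$ for $N\le|S|$ when $\lambda$ is small. The probability of any dependence is at most
$$\sum_{N=1}^{|S|}\beta_N^N\le\sum_{N\ge1}2^{1-N}\beta_N\le Cr^{-24}. \tag{10}$$

*Case (b).* Here $1/|u_j|$ is the distance from $y_j''$ to the span of the other vectors $y''$ indexed by $S$. This span has codimension at least $9$. So $r_2/|u_j|^2$ stochastically dominates a $\mathrm{Beta}(9/2,(r_2-9)/2)$ variable, whose moment of order $-4$ is
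$$\frac{(r_2-2)(r_2-4)(r_2-6)(r_2-8)}{105}\le r_2^4 .$$
Hence $\mathbb E\,m_j^{16}|u_j|^8\le r^{24}$. The vectors $y''$ are independent of the vectors $y'$, so by (10) case (b) contributes at most $C\theta^8$.

In total, the left side of (9) is at most $C\theta^8+\Delta^{-6}+Cr^{-24}\,\mathbb I(r_2=0)$. We have $\Delta t\le\Delta^2$ always, and $\Delta t\le r^9$ when $r_2=0$. This proves (9).

**Step 5: counting cycles.** Given $y=(y_j)$, the rows of $F$ are independent and identically distributed. Let $Q_{jj}=0$ and, for $j\ne j'$,
$$Q_{jj'}=\mathbb P\big((i,j),(i,j')\in F\mid y\big)=p^2\,\mathbb E\big[\gamma_{ij}\gamma_{ij'}\mid y,\ j,j'\in S\big].$$
The conditional expected number of cycles through $\ell\ge2$ rows is at most $d^\ell\operatorname{tr}Q^\ell\le(d\|Q\|_F)^\ell$. Also, $\min\{1,\sum_{\ell\ge2}x^\ell\}\le4x^2$ for $x\ge0$. Using Jensen's inequality, Cauchy–Schwarz, (9) and $dnp^2=\Delta t$, we obtain
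$$\mathbb P(F\text{ contains a cycle})\le4d^2\,\mathbb E\|Q\|_F^2\le C(\kappa^8+r^{-2}).$$
This is at most $1/32$ for small $\kappa$ and large $r_0$. By (8), the second claim follows.

Finally, suppose that an estimator has accuracy $\epsilon$. Guess $k=2$ exactly when $\widehat\sigma_r>\epsilon d$. The two error probabilities of this test sum to at most $0.51$, whereas $\mathrm{TV}\le1/4$ forces a sum of at least $3/4$. ∎

### A.5 Proof of Corollaries 1 and 2

Let $\Delta_0=r^{1/3}\epsilon^{-4/3}$, so that $r\le\Delta_0\le\epsilon^{-2}$. If $\Delta$ is a large constant multiple of $\Delta_0$, Theorem 1 gives accuracy $\epsilon/3$. Under the hypothesis of Corollary 2, the rank is then the number of estimates above $\epsilon d/2$.

Now let $\Delta=c_2\Delta_0$ with $c_2$ small, and apply Theorem 2 with rank $r'=\min\{r,\lfloor\Delta\rfloor\}$. For small $\epsilon$ we have $r'\ge c_2r/2$ and $r'\ge\log(1/\epsilon)$, so $\Delta^{-b/r'}\ge e^{-2b}$. The hypothesis on $d$ gives the required bound on $p$. The resulting separation is at least an absolute constant times $c_2^{-1/2}\epsilon d$, which exceeds $2\epsilon d$. This rules out both tasks. They remain impossible for smaller $p$, since a sample can always be thinned. ∎

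### A.6 Proof of Theorem 3

**Lower bound.** Let $n=3\lfloor1/(30p)\rfloor$, and let $\chi:[n]\to[3]$ have three fibers of equal size. Let $G^\pm$ be the $3\times3$ matrix with unit diagonal and all other entries equal to $\pm1/2$. For independent uniform signs $\xi_i$, put $M^\pm_{ij}=\xi_i\xi_jG^\pm_{\chi(i)\chi(j)}$ on $[n]^2$, and zero elsewhere.

Both matrices lie in $\mathcal M_+$ and have rank at most three. Their largest singular values are $2n/3$ and $n/2$, which differ by at least $c/p$.

The observed off-diagonal pairs in $[n]$ form a forest except with probability at most $\sum_{\ell\ge3}(2np)^\ell\le0.01$. On a forest, the magnitudes agree and the signs are independent and uniform in both cases. So the two observations are within total variation distance $0.01$.

**Upper bound.** We may assume $\Delta\ge C\log^2d$, since otherwise $\widehat M=0$ suffices. We use $T=\lceil\log_2d\rceil$ rounds. As in Section 2, each round receives two fresh Poisson samples, here of intensity $p/(2T)$.

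Suppose that a round starts with $\widehat M=XX^\top\in\mathcal M_+$ and a known bound $\|\widehat M-M\|\le\delta$. Initially $\widehat M=0$ and $\delta=d$. The rows $x_i$ of $X$ have norm at most one. Every column $m$ of $M$ satisfies $mm^\top\preceq M\preceq XX^\top+\delta I$. Hence $m=Xu+f$ for some vectors with $|u|\le1$ and $|f|^2\le\delta$.

We estimate $m$ by online gradient descent, following Cesa-Bianchi et al. (1996). Start from $u_0=0$. On seeing a uniformly drawn entry $m_i$, set $\zeta=\langle x_i,u_k\rangle-m_i$ and $u_{k+1}=u_k-\zeta x_i$. Then
$$|u_{k+1}-u|^2\le|u_k-u|^2-\zeta^2-2\zeta f_i\le|u_k-u|^2-\zeta^2/2+2f_i^2 .$$
Summing over $n$ steps shows that the average $\bar u$ of $u_0,\dots,u_{n-1}$ satisfies $\mathbb E|X\bar u-m|^2\le2d/n+4\delta$.

With probability at least $1-d^{-2}$, the first sample supplies every column with $C\log d$ independent runs of length $n\asymp\Delta/\log^2d$. By Markov's and Hoeffding's inequalities, with probability at least $1-d^{-2}$, more than half of the runs for each column land within $\rho$ of that column, where
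$$\rho^2=C\big(\delta+p^{-1}\log^2d\big).$$
For each column, select a run that is within $2\rho$ of more than half of the runs. It is within $3\rho$ of the true column.

Next, find a symmetric $B$ with entries in $[-1,1]$ whose columns are within $3\rho$ of the selected ones. This convex program is feasible, since $M$ satisfies it. Every row and column of $M-B$ has norm at most $6\rho$.

The second sample gives a set $\Omega'$ of rate $q\asymp p/\log d$. Let $A=B+q^{-1}\mathcal P_{\Omega'}(M-B)$. The matrix $A-M$ is a sum of independent centered terms of norm at most $2/q$, with variance parameter at most $36\rho^2/q$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-d^{-2}$,
$$\|A-M\|\le C\Big(\rho\sqrt{\frac{\log d}{q}}+\frac{\log d}{q}\Big)\le\frac\delta4+\frac{C'\log^2d}{p}.$$
Let the new $\widehat M$ be a nearest point to $A$ in $\mathcal M_+$, in spectral norm. This is a semidefinite program, and the new error is at most $\delta/2+2C'p^{-1}\log^2d$.

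After $T$ rounds the error is $O(p^{-1}\log^2d)$, and the total failure probability is at most $3Td^{-2}<1/4$. ∎
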